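# Actual Causes in Binary Structural Models: The Tractable Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine on which architectures Halpern and Pearl's actual causes can be decided in polynomial time in binary causal models. An architecture prescribes how blocks of variables may be connected, and leaves the size of the blocks unrestricted. For Boolean circuits and for monotone models, a recursively enumerable class of architectures is tractable iff its *sibling width* is bounded, unless FPT = W[1]. For arbitrary equations, given as decision trees, shortcuts must be absent as well. Sibling width is measured along one directed path at a time, and can be 1 on graphs of arbitrarily large treewidth. In particular, layered causal graphs need no width bound in the binary case, while with three values they are $\Sigma_2^P$-complete.

## 1 INTRODUCTION

Diagnosis and the generation of explanations both require deciding which events brought about an observed outcome. Halpern and Pearl [15] made this task precise in terms of structural equations. Deciding causes under their definition is $\Sigma_2^P$-complete, and NP-complete if all variables are binary [6]. Later variants of the definition are also intractable [1, 13]. We work with the original one throughout.

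Eiter and Lukasiewicz [7] found the first tractable cases: causal trees, layered causal graphs, and graphs that decompose into a chain. In each case, sets of values are propagated through parts of constant size. They asked for further graph classes to which this can be applied efficiently, and Hopkins [16] showed that finding narrowest decompositions is NP-hard. More recently, Caltais, Lopuhaä-Zwakenberg, and Stoelinga [3] characterized the causes in fault trees (negation-free AND/OR circuits) by a condition on paths, and showed that deciding them remains NP-complete.

Behind this work lies the question of which feature of a causal graph makes causes hard to decide. The following example shows the feature that turns out to matter in binary models.

**Example 1.1** *(pump)* A pump stops ($A$) if its motor breaks ($X$) or the power fails ($Z$). A tank overflows ($Y$) if the pump stops and there is no power for the relief valve. Thus $A=X\vee Z$ and $Y=A\wedge Z$. Suppose that $X=Z=1$. To make $A$ depend on $X$, we must hold $Z$ at 0. To make $Y$ depend on $A$, we must hold $Z$ at 1. Two variables on one path make incompatible demands on a common parent, and $X=1$ is not a cause of $Y=1$. □

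We study classes of causal graphs that are specified by *architectures*, that is, by diagrams whose nodes stand for arbitrarily large blocks of variables. Layered graphs are those whose architecture is a path. The *sibling width* of an architecture is the largest treewidth of a path from cause to effect, after joining its nodes that share a parent. Our contributions are as follows:

- We classify all recursively enumerable classes of architectures, assuming FPT ≠ W[1] (Theorem 6.4). For circuits and monotone models, deciding causes is tractable iff the sibling width is bounded. For arbitrary binary equations, it is tractable iff, in addition, no path from cause to effect has a chord.

- For binary models, we remove the width bound on layered graphs in [7], by showing that causation there is a reachability relation. We also characterize the graphs on which causation is always transitive. With three values, the layered case is $\Sigma_2^P$-complete (Section 4).

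- We give a polynomial algorithm for counting the paths that avoid a set of forbidden pairs, provided that each individual path, together with its pairs, has bounded treewidth (Theorem 5.1). The graph as a whole need not have any narrow decomposition. The algorithm also recognizes sibling width at most $k$ in polynomial time, for every fixed $k$.

## 2 PRELIMINARIES

### 2.1 CAUSAL MODELS

A *causal model* $M=(U,V,F)$ has exogenous variables $U$, endogenous variables $V$, and for each $A\in V$ a function $F_A$ that computes $A$ from its parents. We fix a *context* $u$, that is, a value for $U$, and substitute it into the functions. The *causal graph* $G$ has node set $V$ and an arrow $B\to A$ iff $F_A$ depends on $B$. It is required to be acyclic. The equations then have a unique solution, which gives each $A$ its *actual value* $A(u)$. To *set* a variable is to replace its function by a constant, and to *reset* it is to set it to its actual value.

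Except in Section 4.2, all endogenous variables are binary. Functions are given as decision trees, with no variable tested twice on a branch. This representation includes truth tables, and $G$ can be computed from it in polynomial time.

A variable is a *gate* iff its function is a conjunction of literals, a disjunction of literals, or any function of at most two variables. Such functions have decision trees of linear size. A *circuit* is a model in which all variables are gates. A model is *monotone* iff all its functions are nondecreasing.

### 2.2 ACTUAL CAUSES

Actual causes always consist of one variable [6], so we recall the definition only for this case. Let $X,Y\in V$ be distinct. Then $X=x$ is an *actual cause* of $Y=y$ under $u$ iff:

**AC1.** $X(u)=x$ and $Y(u)=y$.

**AC2.** There are $W\subseteq V\setminus\{X\}$, a value $w$ for $W$, and a value $\bar x$ for $X$ such that:

(a) setting $X=\bar x$ and $W=w$ yields $Y\ne y$;

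(b) setting $X=x$ and $W=w$, and resetting any subset of $V\setminus(W\cup\{X\})$, yields $Y=y$.

Since AC1 is easy to check, we assume it from now on and simply say that *$X$ causes $Y$*. Note that AC2 implies $Y\notin W$. A compound effect $\phi$ can be treated by adding a variable with equation $\phi$; our restrictions then refer to the extended model.

### 2.3 ARCHITECTURES

An *architecture* is a directed acyclic graph $H$ with two distinct nodes $s$ and $t$. Its nodes are called *blocks*. An instance $(M,u,X,Y)$ *fits* $H$ iff some map from $V$ to the blocks sends $X$ to $s$, sends $Y$ to $t$, and sends arrows to arrows.

Let $\pi$ be a directed path $s=h_0\to\dots\to h_m=t$. An arrow $h_i\to h_j$ with $j\ge i+2$ is a *shortcut* of $H$, with *head* $h_j$. The *sibling graph* $S(\pi)$ is the undirected graph on $h_1,\dots,h_m$ in which two nodes are adjacent iff they are consecutive on $\pi$ or have a common parent in $H$. The *sibling width* is

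$$\operatorname{sw}(H)=\max_\pi \operatorname{tw}(S(\pi)),$$

where tw denotes treewidth, and the maximum is 0 if there is no such path. These notions also apply to $G$, with $s=X$ and $t=Y$.

**Proposition 2.1** *If an instance fits $H$, then $\operatorname{sw}(G)\le\operatorname{sw}(H)$, and $G$ has a shortcut only if $H$ has one.*

**Proof.** Since $H$ is acyclic, the map is injective on every directed path of $G$. It preserves chords and common parents. □

**Example 2.2** The layered graphs of [7] have all their arrows between consecutive layers, with $X$ in the first layer and $Y$ alone in the last. They fit a path, which has sibling width at most 1 and no shortcut. If every layer may feed the next $r$ layers, the sibling width is at most $r$.

Grids with arrows pointing right and down have sibling width at most 1, but unbounded treewidth. Conversely, paths with one extra block that feeds all others have treewidth 2, but unbounded sibling width. □

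## 3 RELAYS

In this section, we show that in a large class of binary models, every cause acts along a single path.

We rename the values of each variable so that its actual value is 0, and write $f_A$ for the renamed function of $A$. Gates remain gates. Monotonicity of a model always refers to the original values.

### 3.1 WITNESSES

Let $\lambda\colon V\to\{0,1,*\}$. We call $A$ *live* if $\lambda(A)=*$, and *frozen* otherwise. For $b\in\{0,1\}$, let $\lambda_b$ result from replacing each $*$ by $b$. We call $\lambda$ a *witness* iff:

**W1.** $X$ and $Y$ are live.

**W2.** $f_A(\lambda_0)=0$ and $f_A(\lambda_1)=1$ for every live $A\ne X$.

The next lemma is a variant of the simplification by which [6] places the binary case in NP.

**Lemma 3.1** *$X$ causes $Y$ iff a witness exists.*

**Proof.** Given a witness, its frozen variables and their labels satisfy AC2.

Conversely, take $(W,w)$ satisfying AC2 with $|W|$ maximum. Necessarily $\bar x=1$. Let $\lambda$ equal $w$ on $W$ and $*$ elsewhere. Then W1 holds.

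Suppose that a live $A\ne X$ has value 0 in AC2(a). Adding $A=0$ to $w$ does not change the solution in (a), and in (b) it amounts to a reset. This contradicts maximality. Hence the solution in (a) is $\lambda_1$, and $f_A(\lambda_1)=1$ for all live $A\ne X$.

Suppose that $f_A(\lambda_0)=1$ for some live $A\ne X$, and take the first such $A$ in a topological order. In every scenario of (b), all earlier live variables have value 0, whether they are reset or not. So $A$ has value 1 unless it is reset. Adding $A=1$ to $w$ therefore preserves both (a) and (b), again a contradiction. □

We use two facts about witnesses. First, by W2, every live variable other than $X$ has a live parent. It is therefore reachable from $X$ through live variables.

Second, in a monotone model, *all live variables have the same original actual value*. Indeed, once the frozen variables are set, the solution is a nondecreasing function of $X$, and every live variable changes when $X$ does.

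### 3.2 FROM WITNESSES TO PATHS

A directed path $X=A_0\to\dots\to A_m=Y$ is a *relay* iff there is a value $w$ for the variables off the path whose substitution turns each $f_{A_i}$, $i\ge1$, into the projection onto $A_{i-1}$.

An instance is *plain* iff its model is monotone, or the head of every shortcut of $G$ is a gate. Thus all circuits are plain, and so are all instances without shortcuts.

The following theorem extends the path criterion for fault trees in [3, Theorem 5], which in turn resembles path sensitization in circuit testing.

**Theorem 3.2** *In a plain instance, $X$ causes $Y$ iff a relay exists.*

**Proof.** A relay gives a witness whose live variables are those on the path.

Conversely, take a witness with the fewest live variables. For live $A\ne X$, let $g_A$ be $f_A$ with the frozen values substituted. We construct the relay backwards. Suppose we have live variables $B_0=Y,B_1,\dots,B_j$ such that $g_{B_i}$ is the projection onto $B_{i+1}$ for all $i<j$. Let $A=B_j\ne X$. It suffices to show that $g_A$ is a projection.

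*Claim.* There is no nonempty set $Q$ of live parents of $A$ with a value $c$ for $Q$ such that:

(i) no other live parent of $A$ is a descendant of a member of $Q$, and

(ii) for both $b\in\{0,1\}$, $g_A$ returns $b$ when $Q=c$ and all other live parents equal $b$.

Suppose otherwise. Let $D$ consist of the live proper ancestors of $A$ that are neither in $Q$ nor descendants of a member of $Q$. By (ii), $A$ has a live parent outside $Q$. By (i), all such parents are in $D$. Since $D$ is closed under taking live parents, $X\in D$.

Keep $D\cup\{B_0,\dots,B_j\}$ live, freeze $Q$ at $c$, and freeze all remaining live variables at 0. Condition W2 holds on $D\setminus\{X\}$, where no parent has changed its label. It holds at $A$ by (ii). It holds at $B_i$ for $i<j$, because $g_{B_i}$ ignores all arguments except $B_{i+1}$. This smaller witness proves the claim.

*Case 1: $A$ is not the head of a shortcut.* Then no live parent of $A$ is a descendant of another. Change the live parents from 0 to 1, one at a time. At some step, say that of $P$, the value of $g_A$ changes from 0 to 1. The other live parents, with their values at this step, satisfy (i) and (ii). By the claim there are none, so $g_A$ is the projection onto $P$.

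*Case 2: $A$ is a gate, or the model is monotone.* We first check that $g_A$ is nondecreasing. Recall that $g_A(0,\dots,0)=0$ and $g_A(1,\dots,1)=1$. A conjunction or disjunction of literals with this property has only positive literals. A function of at most two variables with this property is also nondecreasing. In a monotone model, the renaming complements either all live variables or none, so $g_A$ is again nondecreasing.

Let $P$ be the last live parent of $A$ in a topological order, and write it as the last argument. The set $Q=\{P\}$ satisfies (i), so (ii) fails for both $c=0$ and $c=1$. This means that

$$g_A(1,\dots,1,0)=0\qquad\text{and}\qquad g_A(0,\dots,0,1)=1.$$

Since $g_A$ is nondecreasing, it is the projection onto $P$. □

### 3.3 MODES

We next express relays by pairwise conditions. A *mode* of $A$ is a partial map $\mu$ from the parents of $A$ to $\{0,1,*\}$ with two properties. Exactly one parent $p(\mu)$ is mapped to $*$, and substituting the other values of $\mu$ turns $f_A$ into the projection onto $p(\mu)$. Two modes *clash* iff they are both defined on some variable and differ there.

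**Lemma 3.3** *For a plain instance, lists $\Lambda_A$ of modes with the following property are computable in polynomial time. A path $X=A_0\to\dots\to A_m=Y$ is a relay iff there are pairwise nonclashing $\mu_i\in\Lambda_{A_i}$ with $p(\mu_i)=A_{i-1}$, for $i=1,\dots,m$.*

**Proof.** A *$b$-term* of $A$ is a partial assignment that forces $f_A=b$. List the terms given by the branches of the decision tree. In addition, for each branch with original output $c$, form the *shortened* assignment that keeps only the variables assigned the original value $c$. List it if it still forces the output, which is easily checked on the tree. In a monotone model it always does.

Whenever a listed 0-term $\sigma_0$ and a listed 1-term $\sigma_1$ disagree on exactly one variable $P$, and $\sigma_b(P)=b$, put their union, with $*$ at $P$, into $\Lambda_A$. This is a mode.

Suppose that nonclashing modes $\mu_i$ are given. Each of $A_0,\dots,A_{m-1}$ is starred by one of them, and $A_m$ is not a parent of a path variable. Hence all their 0/1 values lie off the path. Any common extension $w$ of these values shows that the path is a relay.

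Conversely, consider a relay with its value $w$. For each $i$, it suffices to find a listed $b$-term of $A_i$ contained in the assignment $(w,\ A_{i-1}=b)$, for both $b$. These two terms must disagree, and they can do so only at $A_{i-1}$. The resulting modes agree with $w$ off the path and only use $*$ on it, so they do not clash.

If all heads of shortcuts are gates, then the relay has no chord. Indeed, a restriction of a gate that leaves at least two parents unassigned is never a projection. Thus $(w,\ A_{i-1}=b)$ assigns all parents of $A_i$, and we take the branch that it follows.

If the model is monotone, then all path variables have the same actual value. So $A_i$ also copies $A_{i-1}$ in the original values. In those values, evaluate the tree at $w$, with $A_{i-1}=c$ and all other path variables equal to $1-c$. The output is $c$, and the shortened branch is as required. □

## 4 LAYERED CAUSAL GRAPHS

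In this section, we show that the width bound of [7] is unnecessary for two values, but cannot be dropped for three.

### 4.1 TWO VALUES

A directed acyclic graph is *transitively reduced* iff no arrow has the same endpoints as a longer directed path. All layered graphs are transitively reduced. An arrow $B\to A$ is *active* iff some value for the other parents of $A$ turns $f_A$ into the projection onto $B$.

**Theorem 4.1** *In a binary model with transitively reduced causal graph, $X$ causes $Y$ iff a path of active arrows leads from $X$ to $Y$. All causes of $Y$ can be computed in polynomial time, and in linear time if the in-degree is bounded.*

**Proof.** There are no shortcuts, so Theorem 3.2 applies. Every arrow of a relay is active.

Conversely, each active arrow provides a mode. Two variables on a directed path have no common parent, as its arrow to the later one would have the same endpoints as a longer path. Hence these modes do not clash, and the path is a relay.

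Activity is tested by inspecting pairs of branches of one decision tree. A backward search from $Y$ then finds all causes. □

Sufficient conditions for the transitivity of causation were given by Halpern [14]. We obtain an exact graphical condition for binary models. The counterexample in the proof is the familiar short circuit (see [12]).

**Corollary 4.2** *A directed acyclic graph $G$ is transitively reduced iff causation is transitive in every binary model whose causal graph is a subgraph of $G$.*

**Proof.** One direction follows from Theorem 4.1. For the other, take a path $A_0\to\dots\to A_m$ with $m\ge2$ and an arrow $A_0\to A_m$. Let $A_0=0$, let $A_i=A_{i-1}$ for $0<i<m$, and let $A_m=A_{m-1}\wedge\neg A_0$. Then $A_0$ causes $A_{m-1}$, which causes $A_m$. But $f_{A_m}$ returns 0 whenever $A_0=1$, so $A_0$ does not cause $A_m$. □

### 4.2 THREE VALUES

With a third value, layered graphs attain the complexity of the unrestricted problem.

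**Theorem 4.3** *Deciding actual causes is $\Sigma_2^P$-complete for layered causal graphs in which every variable has at most three values and at most four parents.*

**Proof.** Membership is shown in [6]. For hardness, let $\exists a\,\forall b\,\psi(a,b)$ be a quantified Boolean formula, with $b=b_1,\dots,b_r$. Using a new letter $\ell$, put

$$\chi=(\ell\wedge b_1\wedge\dots\wedge b_r)\vee(\neg\ell\wedge\neg\psi(a,b)).$$

Take a layered Boolean circuit for $\chi$ with fan-in at most two, in which every gate has a path to the output. The model has the following parts.

*Selector.* This is a tree of variables, directed away from its binary root $X$. A binary variable $T$ of the tree is a leaf, or has one child that copies it, or has one child $R=1+T$ with domain $\{0,1,2\}$. In the last case, $R$ has two binary children $T'$ and $T''$, where $T'=1$ iff $R\ne1$, and $T''=1$ iff $R\ne0$. The leaves are $\ell,b_1,\dots,b_r$ and one *guard* for each gate of $\chi$.

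*Checkers.* Each gate of $\chi$ becomes a variable with values 0 (void), 1 (false), and 2 (true). It is void if its guard is 0 or one of its argument gates is void. Otherwise it evaluates the gate. We let $Y=1$ if the output checker is true, and $Y=0$ otherwise.

*Switches.* Each checker, and each selector variable except $X$, has a private binary parent called its switch. It follows the above rule if its switch is 1, and is 0 otherwise.

The switches, the binary variables $a$, and $X$ have no parents and have actual value 0. So all actual values are 0. To make the graph layered, place the branching part of the selector before all checkers, and use chains of copies to bring each leaf to the required layer.

Suppose that $\forall b\,\psi(a,b)$ holds for some value of $a$. Let $w$ set $a$ to this value and all switches to 1. If $X=1$, then all leaves are 1 and $Y=1$.

Now let $X=0$, with arbitrary resets. If $T=0$, then $R\in\{0,1\}$, and so $T'=0$ or $T''=0$. Hence some leaf is 0. If a guard is 0, or if a checker or $Y$ is reset, then $Y=0$. Otherwise the checkers evaluate $\chi$ at a point where $\ell\wedge b_1\wedge\dots\wedge b_r$ is false, and again $Y=0$. Thus AC2 holds.

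Conversely, let $(W,w)$ satisfy AC2. Call a variable with a switch *blocked* iff it is in $W$ or its switch is not set to 1 by $w$. Unless it is reset, a blocked variable has the same value in all scenarios.

Let $D$ be a selector variable with no blocked proper ancestor. To *steer to $D$* is to set $X=0$ and $W=w$, and to reset each $R$ that is followed by its child $T''$ on the tree path from $X$ to $D$. At each branching on this path, the rules give 0 to the child on the path and 1 to the other child. Hence all leaves outside the subtree of $D$ have the same values as in AC2(a).

If some selector variable is blocked, steer to one that is closest to $X$. Then all leaves have their values from (a), so $Y=1$, contrary to (b). If a checker is blocked, steer to its guard. This guard is the only leaf that differs from (a), and its only child ignores it. Again $Y=1$.

So nothing is blocked. Give $a$ its values under $w$, or 0 where it is not set. For any value of $b$, steer to $\ell$, and also reset those $b_j$ that are to be 0. The checkers then evaluate $\neg\psi(a,b)$. By (b) we have $Y=0$, and so $\psi(a,b)$ is true. □

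## 5 BOUNDED SIBLING WIDTH

In this section, we allow modes to clash. The difficulty is that each path has its own tree decomposition, and there may be exponentially many paths.

### 5.1 PATHS AVOIDING FORBIDDEN PAIRS

Let $N$ be a directed acyclic graph with $n$ nodes, including $s$ and $t$. Let $\mathcal F$ be a set of unordered pairs of nodes. An $s$–$t$ path is *safe* iff it contains no pair from $\mathcal F$. Its *conflict graph* is the undirected graph formed by its arrows and by the pairs of $\mathcal F$ that it contains.

Finding a safe path is NP-hard [8]. It is tractable if the pairs do not cross [17], or if $N$ and $\mathcal F$ together have bounded treewidth [2]; see [9] for an overview. For acyclic graphs, the following theorem covers both cases.

**Theorem 5.1** *There are a computable function $f$ and an algorithm that, given $(N,s,t,\mathcal F)$ and $k\ge1$, takes time $f(k)\,n^{O(k)}$ to decide whether all conflict graphs have treewidth at most $k$ and, if so, to count the safe paths.*

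By adding a new source and sink, we may assume that $s$ and $t$ are nonadjacent and occur in no forbidden pair. Fix a topological order with $s$ first and $t$ last.

A *pattern* $(\pi,E)$ is an $s$–$t$ path together with any subset $E$ of the forbidden pairs that it contains. By inclusion–exclusion,

$$\text{number of safe paths}=\sum_{(\pi,E)}(-1)^{|E|}.\tag{1}$$

A pattern need not mention all pairs on its path. We can therefore assemble it from parts without looking for conflicts between the parts. Expansions into counts of bounded-treewidth objects are familiar from subgraph counting [4]. Here the patterns have unbounded size, and the cancellation in (1) requires that each be assembled exactly once. We achieve this by making the standard balanced-separator recursion canonical.

Put $K=3k+6$. A *piece* $(B,I,E)$ consists of disjoint node sets $B$ (the *boundary*) and $I$ (the *interior*), and a set $E\subseteq\mathcal F$, such that:

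**P1.** Every pair in $E$ is contained in $B\cup I$ and meets $I$.

**P2.** Every $v\in I$ has an immediate predecessor $v^-$ and an immediate successor $v^+$ in the ordered set $B\cup I$, and $v^-\to v\to v^+$ in $N$.

**P3.** $|B|\le K$, and every node of $B$ lies on one of these arrows or in a pair of $E$.

The *graph* of the piece has node set $B\cup I$, and its edges are the arrows in P2 and the pairs in $E$. The empty piece is allowed. The patterns are exactly the pieces with boundary $\{s,t\}$.

A *split* of a piece is an ordered partition $(S,I_1,I_2)$ of $I$, where $I_1$ and $I_2$ may be empty, such that:

- $1\le|S|\le k+1$;
- no edge joins $I_1$ and $I_2$;
- for $j=1,2$, the set $B_j$ of neighbors of $I_j$ outside $I_j$ has at most $K$ nodes.

Its *children* are the pieces $(B_j,I_j,E_j)$, where $E_j$ consists of the pairs in $E$ that meet $I_j$.

Encode a split as a word, by listing for each node of $I$, in increasing order, the part that contains it. The *canonical split* is the one with the lexicographically least word. A piece is *derivable* iff it is empty, or it has a split and both children of its canonical split are derivable.

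**Lemma 5.2** *Every piece whose graph has treewidth at most $k$ is derivable.*

**Proof.** The graphs of children are subgraphs, and their interiors are smaller. So it suffices to find one split when $I\ne\emptyset$.

By the balanced separator property [5, Chapter 7], the nodes can be partitioned into $Z,C_1,C_2$ such that $|Z|\le k+1$, no edge joins $C_1$ and $C_2$, and $|B\cap C_j|\le 2|B|/3$. Let $S=Z\cap I$ if this set is nonempty, and let $S$ be any single node of $I$ otherwise. Put $I_j=(I\cap C_j)\setminus S$. Then $B_j\subseteq(B\cap C_j)\cup Z\cup S$, and hence $|B_j|\le(2k+4)+(k+2)=K$. □

We next describe which pieces can be glued. A *gap* of a node set is a pair of its consecutive elements. The *outline* of a piece is $(B,\Gamma)$, where $\Gamma$ consists of the gaps of $B$ that have a node of $I$ between their ends. By P2, every node of $I$ lies inside such a gap.

A *frame* consists of:

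- disjoint node sets $B$ and $S$ with $|B|\le K$ and $1\le|S|\le k+1$, whose union we denote by $C$;
- a set $E_0\subseteq\mathcal F$ of pairs in $C$, each of which meets $S$;
- for $j=1,2$, a set $B_j\subseteq C$ of at most $K$ nodes and a set $\Gamma_j$ of gaps of $B_j$.

These data must satisfy:

**G1.** $\Gamma_1$ and $\Gamma_2$ are disjoint sets of gaps of $C$.

**G2.** The first and last nodes of $C$ are in $B$. Every gap of $C$ that has an end in $S$ and is not in $\Gamma_1\cup\Gamma_2$ is an arrow of $N$.

**G3.** Every node of $B$ lies in $B_1\cup B_2$, in a pair of $E_0$, or on an arrow from G2.

**Lemma 5.3** *Pieces with a designated split correspond bijectively to frames together with two pieces $(B_j,I_j,E_j)$ of outlines $(B_j,\Gamma_j)$. The corresponding piece is*

$$(B,\ S\cup I_1\cup I_2,\ E_0\cup E_1\cup E_2),$$

*where both unions are disjoint. Its outline is determined by the frame.*

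**Proof.** Given a piece and a split, take the children and put $E_0=E\setminus(E_1\cup E_2)$. We have $B_j\subseteq C$, as no edge joins $I_1$ and $I_2$.

Let $(b,b')\in\Gamma_j$. Of any two consecutive nodes of child $j$ between $b$ and $b'$ inclusive, at least one is in $I_j$. So they are also consecutive in $B\cup I$. Hence no node of $C$ or of $I_{3-j}$ lies inside this gap, which proves G1. The remaining gaps of $C$ contain no node of $I$. Thus P2 gives G2, and P3 gives G3.

Conversely, take a frame and two pieces with the specified outlines. Each $I_j$ lies inside the gaps in $\Gamma_j$. By G1, the sets $I_1$, $I_2$, and $C$ are pairwise disjoint. Consequently, so are $E_1$, $E_2$, and $E_0$, and P1 holds for the union.

A node of $I_j$ keeps its predecessor and successor in the union. A node of $S$ has a gap of $C$ on either side. If this gap is in $\Gamma_j$, then piece $j$ provides the required arrow, and otherwise G2 does. This proves P2, and P3 follows from G3.

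The edges at $I_j$ are exactly those of piece $j$. By P3 for that piece, the neighbors of $I_j$ outside $I_j$ are exactly $B_j$. So $(S,I_1,I_2)$ is a split with the given children, and the two constructions are mutually inverse.

Finally, a gap of $B$ contains an interior node iff it contains a node of $S$ or belongs to $\Gamma_1\cup\Gamma_2$. □

**Proof of Theorem 5.1.** We first show that a bounded amount of information about the children tells whether a split is canonical.

View a piece as a relational structure on $B\cup I$. It has one relation for its arrows, one for $E$, and $K$ unary predicates, of which the $i$-th marks the $i$-th boundary node, if there is one. The order on $B\cup I$ is the transitive closure of the arrows together with the gaps of $B$. It is therefore definable in monadic second-order logic (MSO). Hence an MSO formula $\mathit{can}(S,I_1,I_2)$, depending only on $k$, expresses that $(S,I_1,I_2)$ is a split and that no split has a smaller word.

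Let $q$ be at least the quantifier rank of this formula. The *type* of a structure is its class under agreement on MSO sentences of rank at most $q$. The number of types is bounded in terms of $k$ and $q$. We use the composition theorem for MSO (see [19]): if a structure is obtained from others by a fixed sequence of disjoint unions, identifications of marked nodes, and quantifier-free redefinitions of relations, then its type is computable from theirs.

The piece in Lemma 5.3, expanded by predicates for $S,I_1,I_2$, is obtained in this way from its children and a structure on $C$. That structure and the operations depend only on the frame up to order isomorphism. So the frame and the types of the children determine both the type of the piece and the truth of $\mathit{can}(S,I_1,I_2)$.

The *profile* of a piece consists of its outline, its type, and $|I|$. For a profile $\alpha$ and $z\in\{1,-1\}$, let $R_\alpha$ be the sum of $z^{|E|}$ over all derivable pieces with profile $\alpha$. For the profile of the empty piece, this sum is 1. For $|I|>0$, Lemma 5.3 and the uniqueness of the canonical split give

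$$R_\alpha=\sum z^{|E_0|}\,R_{\alpha_1}R_{\alpha_2}.\tag{2}$$

The sum ranges over all frames and all profiles $\alpha_1,\alpha_2$ with the specified outlines such that the resulting split is canonical and the resulting profile is $\alpha$.

We evaluate (2) in order of increasing $|I|$. Up to a factor depending on $k$ and $q$, there are at most $n^{4k+7}$ frames, and at most $n^2$ pairs of profiles for each. All numbers have $O(n^2)$ bits. This gives the stated running time.

If all conflict graphs have treewidth at most $k$, then every pattern is derivable by Lemma 5.2. Taking $z=-1$ and summing over the profiles with boundary $\{s,t\}$ yields (1).

It remains to test the treewidth condition. Suppose that it fails for a path. Add the forbidden pairs of this path to it one at a time. Each step raises the treewidth by at most one, so some pattern has treewidth exactly $k+1$. Now treewidth at most $k$ is characterized by a finite, computable list of excluded minors [18], and hence by an MSO sentence. Run the computation with $k+1$ in place of $k$, with $z=1$, and with $q$ large enough for this sentence too. The condition fails iff $R_\alpha>0$ for some profile with boundary $\{s,t\}$ whose type violates the sentence. □

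### 5.2 CAUSES

We now combine Theorem 5.1 with the characterization of Section 3.

**Theorem 5.4** *For every $k\ge1$, the following can be decided in time $f(k)\,n^{O(k)}$, where $n$ is the input size and $f$ is computable:*

*(a) whether a given causal graph or architecture has sibling width at most $k$;*

*(b) whether $X$ causes $Y$, for a plain instance with $\operatorname{sw}(G)\le k$.*

**Proof.** (a) Forbid all pairs of nodes other than $s$ that have a common parent. The conflict graph of a path $\pi$ is then $S(\pi)$ with the pendant node $s$ added. Apply Theorem 5.1.

(b) Let $N$ have nodes $s$, $t$, and $(A,\mu)$ for all $A\ne X$ and $\mu\in\Lambda_A$. Its arrows are

$$s\to(A,\mu)\ \text{ if }p(\mu)=X,\qquad (B,\nu)\to(A,\mu)\ \text{ if }p(\mu)=B,\qquad (Y,\mu)\to t.$$

Forbid all pairs of nodes whose modes clash. By Theorem 3.2 and Lemma 3.3, $X$ causes $Y$ iff $N$ has a safe path.

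Modes of different variables can clash only at a common parent. So each conflict graph, apart from the pendant nodes $s$ and $t$, is isomorphic to a subgraph of a sibling graph of $G$. Theorem 5.1 applies. □

By Proposition 2.1, part (b) covers every plain instance that fits an architecture of sibling width at most $k$. The architecture need not be known.

### 5.3 EXPLANATIONS

The result carries over to the notions of explanation treated in [7, Sections 2.3 and 2.4].

**Corollary 5.5** *Fix $k$. Let $\mathcal C$ be an explicitly given set of contexts with a probability function. Suppose that under each of them $Y=y$ holds, and the instance is plain with $\operatorname{sw}(G)\le k$. Then, for a single variable $X$, deciding whether $X=x$ is an explanation, a partial explanation, or an $\alpha$-partial explanation of $Y=y$, and computing its explanatory power, take polynomial time.*

**Proof.** For a single variable, these notions depend only on which contexts satisfy $X=x$, and on which of those make $X=x$ a cause of $Y=y$ [7, EX1–EX4 and Proposition 2.4]. Apply Theorem 5.4 once for each context. □

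## 6 THE TRACTABILITY FRONTIER

In this section, we show that no further classes of architectures are tractable. The lower bounds hold even if the architecture and the assignment of variables to blocks are part of the input.

### 6.1 UNBOUNDED SIBLING WIDTH

A *constraint instance* on a graph $J$ consists of a finite set $D$ and a set of allowed pairs of values for each edge. It asks for a map from the nodes to $D$ that is allowed on every edge. We use the following theorem of Grohe, Schwentick, and Segoufin [11]; see also [10, 20].

*If $\mathcal J$ is a recursively enumerable class of graphs of unbounded treewidth, and FPT ≠ W[1], then no algorithm solves the constraint instances on graphs $J\in\mathcal J$ in time $g(J)\,n^{O(1)}$ with $g$ computable.*

To obtain hardness without negation, we need a simple lemma.

**Lemma 6.1** *If a class of graphs has unbounded treewidth, then so does the class of their bipartite subgraphs.*

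**Proof.** By the grid theorem [21], there are subgraphs $J$ of maximum degree at most three and arbitrarily large treewidth. Let $J'$ be a spanning bipartite subgraph of $J$ with the most edges. It contains at least half of every edge cut of $J$, since otherwise swapping the colors on one side of that cut would give a larger one.

Carving width (cw) is the least possible size of the largest cut in a recursive bipartition of the nodes. Thus $\operatorname{cw}(J)\le2\operatorname{cw}(J')$. Graphs of maximum degree $\Delta$ satisfy $\operatorname{tw}\le3\operatorname{cw}$ and $\operatorname{cw}\le\Delta(\operatorname{tw}+1)$ [22]. Hence $\operatorname{tw}(J)\le18(\operatorname{tw}(J')+1)$. □

**Theorem 6.2** *Let $\mathcal H$ be a recursively enumerable class of architectures of unbounded sibling width. Unless FPT = W[1], causes in negation-free AND/OR circuits that fit a member of $\mathcal H$ cannot be decided in polynomial time.*

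**Proof.** Let $\mathcal J$ consist of the spanning bipartite subgraphs of $S(\pi)-t$, for all $s$–$t$ paths $\pi$ of length at least two in members of $\mathcal H$. This class is recursively enumerable, and it has unbounded treewidth by Lemma 6.1.

Given a constraint instance on $J\in\mathcal J$, find by enumeration an architecture and a path $h_0\to\dots\to h_m$ from which $J$ arises. The time for this depends only on $J$. Identify the nodes of $J$ with $1,\dots,m-1$, and color them properly with $\wedge$ and $\vee$. Build a circuit as follows.

- Put $X$ into block $h_0$.
- For $1\le i<m$ and $a\in D$, put a gate $A_{i,a}$ into block $h_i$. Its operation is the color of $i$.
- Make $X$ a parent of every $A_{1,a}$. Make $A_{i-1,a'}$ a parent of $A_{i,a}$, unless a constraint on $\{i-1,i\}$ excludes $(a',a)$.
- Put $Y=\bigvee_a A_{m-1,a}$ into block $h_m$.
- For each edge $\{i,j\}$ of $J$ with $|i-j|\ge2$ and each pair $(a,a')$ that it excludes, add a new parentless *conflict variable* with children $A_{i,a}$ and $A_{j,a'}$. Put it into a common parent of $h_i$ and $h_j$, which exists by the definition of $S(\pi)$.

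Give all parentless variables the value 1. Then all actual values are 1, and the circuit fits the architecture.

The paths from $X$ to $Y$ correspond to the assignments that satisfy all constraints between consecutive indices. These paths have no chords. In the original values, such a path is a relay iff the off-path parents of its conjunctions can be set to 1, and simultaneously those of its disjunctions to 0.

Only a conflict variable can be a parent of two variables on the path. This happens exactly when the assignment uses the corresponding excluded pair. Its two children then have different colors, and demand different values. So the relays correspond to the solutions of the constraint instance. By Theorem 3.2, a polynomial algorithm for causes would solve these instances in time $g(J)\,n^{O(1)}$. □

### 6.2 SHORTCUTS

For arbitrary equations, one shortcut can force many paths to be live at once. The construction below also shows that Theorem 3.2 fails without the assumption of plainness.

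**Theorem 6.3** *Let $H$ be any fixed architecture with a shortcut. Then deciding causes in binary models that fit $H$ is NP-complete.*

**Proof.** Membership follows from Lemma 3.1. For hardness, let $h_i\to h_j$ be a shortcut of the $s$–$t$ path $h_0\to\dots\to h_m$, and let a nonempty 3-CNF formula be given.

For each $l\le i$ and each $l\ge j$, put a variable $A_l$ into block $h_l$. Let $X=A_0$ have value 0, let $Y=A_m$, and let $A_l=A_{l-1}$ for $l\notin\{0,j\}$. Put the variables of the formula into block $h_i$, without parents and with value 0.

For each clause $c$, put a variable with equation $A_i\wedge c$ into block $h_{i+1}$, and copy it along the path up to block $h_{j-1}$. Let $C_c$ be the last variable of this chain. Finally, let

$$A_j=\begin{cases}\bigvee_c C_c&\text{if }A_i=0,\\[2pt] \bigwedge_c C_c&\text{if }A_i=1.\end{cases}$$

All functions have decision trees of linear size, and all actual values are 0.

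Every path from $X$ to $Y$ passes through $A_i$ and $A_j$, so both are live in any witness. By W2 at $A_j$, each $C_c$ is 0 in $\lambda_0$ and 1 in $\lambda_1$. Hence each $C_c$ is live, and so is its whole chain. The variables of the formula are frozen, since they have no parents. By W2 at the start of each chain, their labels satisfy every clause.

Conversely, freezing these variables at a satisfying assignment and leaving all others live gives a witness. □

### 6.3 CLASSIFICATION

We can now state the main result.

**Theorem 6.4** *Let $\mathcal H$ be a recursively enumerable class of architectures, and assume FPT ≠ W[1]. Consider deciding actual causes in instances that fit a member of $\mathcal H$.*

*(a) For each of the classes of circuits, monotone models, and negation-free AND/OR circuits, the problem is solvable in polynomial time iff $\mathcal H$ has bounded sibling width.*

*(b) For arbitrary binary models given by decision trees, it is solvable in polynomial time iff $\mathcal H$ has bounded sibling width and no member of $\mathcal H$ has a shortcut.*

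*The "if" directions need neither the complexity assumption nor recursive enumerability.*

**Proof.** All instances in (a) are plain. If no member of $\mathcal H$ has a shortcut, then the instances in (b) are plain by Proposition 2.1. So Proposition 2.1 and Theorem 5.4 give both algorithms.

Theorem 6.2 shows that bounded sibling width is necessary in all cases. Theorem 6.3 gives the additional condition in (b), since FPT ≠ W[1] implies P ≠ NP. □

## 7 SUMMARY AND OUTLOOK

We have classified the architectures on which actual causation in binary models is tractable. There are two sources of hardness: entangled common parents along a single path, and shortcuts into variables with unrestricted equations. Wide layers alone cause no difficulty. This last fact is specific to binary variables, as three values already make layered graphs $\Sigma_2^P$-complete.

Our lower bounds use blocks of unbounded size. A classification of arbitrary classes of causal graphs, not specified by architectures, remains open for binary models. It would also be useful to replace the logical types in Theorem 5.1 by a small explicit invariant, since they make the factor $f(k)$ very large. Finally, Theorem 3.2 relies on the form of AC2 in the original definition, and the later definitions would need a separate analysis.
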